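# A short proof of the kernel-based guaranteed bounds for optimal stopping, with two necessary corrections

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the finite-sample bounds of Glanzer, Maier and Pflug on the value of a stopping problem, including the confidence band on which they rest. One identity expresses the error of kernel ridge regression as three terms, each of which is bounded in a line. No eigenvalue estimate is needed, and fixed and random designs are treated together. The theorem is false as printed: two examples show that one constant of the band and the final averaging step must be corrected. With these corrections, and a variance parameter that covers both regressions of a stage, we obtain the original confidence level for the original recursion, even when all stages use the same paths.

Keywords: Optimal stopping, Finite sample guarantees, Kernel ridge regression, Uniform confidence bands

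## 1. Introduction

Finite-horizon stopping problems are commonly solved by simulating paths and estimating continuation values by regression (Carriere, 1996; Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001). Glanzer, Maier and Pflug (2025), henceforth GMP, proposed a way to turn this scheme into a confidence interval. They construct a uniform band around the kernel ridge regression (KRR) estimate (their Theorems 3.1 and 3.2) and run the backward recursion along both edges of the band. Their main result, Theorem 4.1, states that the two outputs enclose the optimal value with probability at least $1-\sum_{t=1}^{T-1}\beta_t$, where $\beta_t$ is the error level of stage $t$.

Our main contribution is a simpler route to this guarantee. The only earlier proof we know is that of GMP, and nearly all of its work lies in the band. It introduces an auxiliary discretised regression function, compares it with the noise-free estimate through a chain of matrix manipulations and a spectral bound, and needs a second theorem for random design. We work with the regression weights at a single point instead. Up to the factor $\lambda$, these weights are the values of a residual function at the design points, and integrating this function gives the whole bias.

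Our second contribution is to correct the statement. Two changes are forced by counterexamples.

1. The final sample average needs a margin of its own. Without one, the coverage can be at most $1/2$ for every sample size. Our margin costs no additional error probability.
2. The factor $1+1/(2\sqrt{n\lambda})$ in the radius is too small. It can be replaced by $1+1/(2\sqrt\lambda)$. Alternatively, it can be kept, or even dropped, if the accompanying Lipschitz constant is measured in the Hilbert space norm.

At two further points the original argument is incomplete, and we add conditions that we do not know to be necessary. First, each stage runs two regressions, whose responses depend on all paths. We specify a variance parameter that accounts for this in (B2) below. Second, in random design we divide the error level between design and noise before seeing the data (Remark 3.2).

Several ingredients are known. The norm of the residual function is the regularised form of the power function of Wu and Schaback (1993). Separating bias from weighted noise is standard (Maddalena et al., 2021; Fiedler et al., 2021). Closest to our decomposition is Lemma 3.1 of Teutsch et al. (2026), which bounds the bias through the norm of the regression function and leads to a different radius. Wasserstein stability of kernel regression is studied by Eckstein et al. (2022). Our bound on the weights completes a square as in Dommel and Pichler (2021, Lemma 5.10). The second-moment bound on the noise and the backward induction are those of GMP. To handle reused paths we control all responses at once, an idea from conditional mean embeddings (Grünewälder et al., 2012; Multerer et al., 2026). Zanger (2020) treats reused paths by Vapnik–Chervonenkis theory.

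Section 2 introduces the weights, Section 3 proves the band, and Section 4 proves the stopping bounds. The counterexamples are in Section 5, and Section 6 concludes. Both lemmas are proved in Appendix A.

## 2. The regression estimate and its weights

### 2.1. Notation and assumptions

Let $k$ be a symmetric positive semi-definite kernel on $\mathcal X\subset\mathbb R^d$ with $k(x,x)=1$. Let $\mathcal H$ be its reproducing kernel Hilbert space and put $k_x=k(x,\cdot)$, so that $\langle f,k_x\rangle_k=f(x)$ and $\|k_x\|_k=1$. All functions and random quantities are taken to be measurable. No other property of the kernel is used.

Let $P$ be a distribution on $\mathcal X$ with finite first moment. The design $\boldsymbol X=(X_1,\dots,X_n)$ may be deterministic or random, and $\hat P_n$ is its empirical distribution. We write $h(\boldsymbol X)=(h(X_i))_{i=1}^n$, $\langle u,v\rangle_n=u^\top v/n$ and $|u|_n=\|u\|_2/\sqrt n$.

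The Wasserstein distance $d_W=d_W(P,\hat P_n)$ is the infimum of $\int\|y-z\|\,d\pi$ over couplings $\pi$ of the two distributions. If $h$ has Lipschitz constant $L(h)$, integrating $h(y)-h(z)$ against $\pi$ gives

$$\Big|\int h\,d(P-\hat P_n)\Big|\le L(h)\,d_W. \tag{1}$$

We observe $Y_i=f_0(X_i)+\varepsilon_i$ in the model of GMP:

**(A1)** $f_0(x)=\int k(x,y)w_0(y)\,P(dy)$ for a $P$-integrable $w_0$ with $c_L:=\sup_xL(k_xw_0)<\infty$.

**(A2)** Conditionally on $\boldsymbol X$, the $\varepsilon_i$ are independent and centred, with variances at most $\sigma^2>0$.

In (A2) one may also condition on a larger $\sigma$-field that determines $\boldsymbol X$ and $\sigma$.

The number $c_L$ is the Lipschitz constant of $y\mapsto w_0(y)k_y$ for the supremum norm. Its Lipschitz constant for the norm of $\mathcal H$ is $c_{\mathcal H}:=\sup_{\|f\|_k\le1}L(fw_0)$, which may be infinite. We set

$$\ell:=\min\Big\{c_L\Big(1+\frac1{2\sqrt\lambda}\Big),\ c_{\mathcal H}\Big\},$$

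where $\lambda>0$ is the regularisation constant.

### 2.2. Kernel ridge regression as a weighted average

Let $K_n=(k(X_i,X_j)/n)_{i,j}$ and $M_\lambda=[K_n+\lambda I]^{-1}K_n[K_n+\lambda I]^{-1}$. Since $K_n\ne0$, we have $\operatorname{tr}(M_\lambda)>0$. The KRR estimate is

$$\hat f_n(x)=\langle a(x),\boldsymbol Y\rangle_n,\qquad a(x):=[K_n+\lambda I]^{-1}k_x(\boldsymbol X). \tag{2}$$

Define the residual function and a quadratic form by

$$r_x:=k_x-\frac1n\sum_{i=1}^na_i(x)\,k_{X_i},\qquad Z(v):=\frac1n\,v^\top M_\lambda v .$$

**Lemma 2.1.** *For all $x\in\mathcal X$ and $v\in\mathbb R^n$,*

$$r_x(\boldsymbol X)=\lambda a(x),\qquad |a(x)|_n\le\frac1{2\sqrt\lambda},\qquad \|r_x\|_k\le1,\qquad \langle a(x),v\rangle_n^2\le Z(v).$$

## 3. Uniform confidence bands for both designs

Fix an error level $0<\beta<1$. Choose a number $\delta\in[0,\beta)$ and a function $\gamma$ of the design such that

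$$\mathbb P[d_W>\gamma]\le\delta. \tag{3}$$

In the *fixed design* case $P$ is known, and we take $\gamma=d_W$ and $\delta=0$. In the *random design* case the $X_i$ are i.i.d. from an unknown $P$, and any tail bound for $d_W$ supplies $\gamma$ and $\delta$.

**Theorem 3.1 (Uniform confidence band).** *Under (A1), (A2) and (3), we have $\mathbb P\big[\|\hat f_n-f_0\|_\infty\ge C\big]\le\beta$, where*

$$C=\sqrt{\frac{\sigma^2\operatorname{tr}(M_\lambda)}{n(\beta-\delta)}}+\ell\gamma+\frac{\sqrt\lambda}{2}\,|w_0(\boldsymbol X)|_n. \tag{4}$$

*Proof.* By (A1), $\int r_xw_0\,dP=f_0(x)-\langle a(x),f_0(\boldsymbol X)\rangle_n$. Write $P=\hat P_n+(P-\hat P_n)$ and use $r_x(\boldsymbol X)=\lambda a(x)$ to obtain

$$f_0(x)-\hat f_n(x)=\lambda\langle a(x),w_0(\boldsymbol X)\rangle_n+\int r_xw_0\,d(P-\hat P_n)-\langle a(x),\varepsilon\rangle_n. \tag{5}$$

We apply Lemma 2.1 to each term. By Cauchy–Schwarz, the first has modulus at most $\frac{\sqrt\lambda}2|w_0(\boldsymbol X)|_n$. For the second, the definition of $r_x$ gives $L(r_xw_0)\le c_L(1+|a(x)|_n)$, and $\|r_x\|_k\le1$ gives $L(r_xw_0)\le c_{\mathcal H}$. So (1) bounds it by $\ell d_W$. The third has modulus at most $\sqrt{Z(\varepsilon)}$. Hence

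$$\|\hat f_n-f_0\|_\infty\le\sqrt{Z(\varepsilon)}+\ell d_W+\frac{\sqrt\lambda}2|w_0(\boldsymbol X)|_n. \tag{6}$$

By (A2), the conditional mean of $Z(\varepsilon)$ is at most $\sigma^2\operatorname{tr}(M_\lambda)/n$. By Markov's inequality, $\sqrt{Z(\varepsilon)}$ reaches the first term of (4) with probability at most $\beta-\delta$. Adding (3) completes the proof. □

Inequality (6) is deterministic and uses only (A1). It therefore remains true when $f_0$ depends on the data.

**Remark 3.1 (Fixed design).** The radius printed in GMP's Theorem 3.1 is

$$\sqrt{\frac{\sigma^2\operatorname{tr}(M_\lambda)}{n\beta}}+c_Ld_W\Big(1+\frac1{2\sqrt{n\lambda}}\Big)+\frac{\sqrt\lambda}{2\sqrt n}\|w_0(\boldsymbol X)\|_2. \tag{7}$$

Its first and third terms agree with (4). If $c_L$ is replaced by $c_{\mathcal H}$, then (7) is at least (4) and so is valid. For the Gaussian kernel $e^{-\alpha\|y-z\|^2}$ we have $\|k_y-k_z\|_k^2\le2\alpha\|y-z\|^2$, which gives $c_{\mathcal H}\le L(w_0)+\sqrt{2\alpha}\,\|w_0\|_\infty$.

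**Remark 3.2 (Random design).** GMP use a bound $\mathbb P[d_W\ge\gamma]\le G(\gamma):=c_1e^{-c_2n\gamma^2}$, taken from Fournier and Guillin (2015), and define their radius $C^*$ by their equation (15). Restore the square missing from the exponent in that equation and use the corrected factor $\ell$. The equation then says that $C^*$ is (4) with $\delta=G(\gamma)$, where $\gamma$ is chosen to make the first term equal to the sum of the other two.

If this choice is made with deterministic upper bounds for $\sigma^2\operatorname{tr}(M_\lambda)$ and $|w_0(\boldsymbol X)|_n$, Theorem 3.1 gives level $\beta$ for $C^*$. If observed values are used, $\delta$ is random and we obtain only level $2\beta$. Indeed, $G(\gamma)\le\beta$ still implies $\mathbb P[d_W>\gamma]\le\beta$, and the first term of $C^*$ is at least its value for $\delta=0$.

## 4. Guaranteed bounds for the stopping problem

### 4.1. Problem formulation

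Let $S_0,\dots,S_T$, with $T\ge2$, be a Markov process in $\mathcal X\subset\mathbb R$ with known $S_0$. Write $P_t$ for the law of $S_t$ and $Q_tg(s)=\mathbb E[g(S_{t+1})\mid S_t=s]$. Discounting is absorbed into the payoffs $c_t$, and the expectations below are assumed finite. The value functions are

$$V_T=c_T,\qquad V_t=\max\{c_t,Q_tV_{t+1}\}\quad(1\le t<T),\qquad V_0(S_0)=\int V_1\,dP_1 .$$

### 4.2. The bounding procedure

Stage $t$ uses a design $\boldsymbol X_t$ and successors $\boldsymbol X_t'$. Given $\boldsymbol X_t$, the $X'_{t,j}$ are independent, and $X'_{t,j}$ has the law of $S_{t+1}$ given $S_t=X_{t,j}$. GMP take $(X_{t,j},X'_{t,j})=(S_t^{(j)},S_{t+1}^{(j)})$ from one set of $n$ independent paths. Separate samples for the stages are also allowed.

The objects of Sections 2 and 3 are now formed from $\boldsymbol X_t$ and $P_t$, with $\beta_t,\gamma_t,\delta_t$ as in (3). Put $\hat Q_tg(s)=\langle a(s),g(\boldsymbol X'_t)\rangle_n$. The upper and lower procedures of GMP are

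$$V_T^\pm=c_T,\qquad V_t^\pm=\max\{c_t,\ \hat Q_tV_{t+1}^\pm\pm C_t^\pm\},\qquad V_0^\pm=\frac1n\sum_{j=1}^nV_1^\pm(X_{1,j}). \tag{8}$$

As in GMP, the radii are defined only if the functions being estimated satisfy (A1). We therefore assume:

**(B1)** Each $Q_tV_{t+1}^\pm$ satisfies (A1) with $P=P_t$, and $C_t^\pm$ is at least the corresponding radius (4), computed with a variance parameter $\sigma_t^2>0$.

The noise vectors of stage $t$ are $\varepsilon^\pm=V_{t+1}^\pm(\boldsymbol X_t')-(Q_tV_{t+1}^\pm)(\boldsymbol X_t)$. Let $F_j$ be the conditional distribution function of $X'_{t,j}$ given $\boldsymbol X_t$.

**(B2)** At each stage, one of the following holds.

- **(a)** Both $\varepsilon^+$ and $\varepsilon^-$ satisfy (A2), given the same $\sigma$-field, and their variance bounds sum to at most $\sigma_t^2$.
- **(b)** $\mathcal X$ is an interval, and both functions $g=V_{t+1}^\pm$ are locally absolutely continuous with $\rho_t\int_{\mathcal X}g'(u)^2du\le\sigma_t^2$. Here $\rho_t\in(0,\infty)$ is a function of $\boldsymbol X_t$ with $\rho_t\ge\max_j\int F_j(1-F_j)\,du$.

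Case (a) is the regression model that GMP invoke at every stage, with both regressions counted. Its independence requirement holds for separate samples, conditionally on the samples of the later stages.

Case (b) covers a single set of paths, where $V_{t+1}^\pm$ depends on $\boldsymbol X_t'$ and (A2) can fail. On an interval of length $D$ with Lipschitz payoffs and kernel, it only prescribes how to choose $\sigma_t$. One may take $\rho_t=D/4$, and the functions $V_{t+1}^\pm$ are known when stage $t$ is reached.

**Lemma 4.1.** *Under (B2),*

$$\mathbb E\left[\frac{\max\{Z(\varepsilon^+),Z(\varepsilon^-)\}}{\sigma_t^2\operatorname{tr}(M_\lambda)/n}\right]\le1 .$$

### 4.3. The guarantee

Let $B_t$ be the event that, at stage $t$, both $d_W\le\gamma_t$ and $\|\hat Q_tV_{t+1}^\pm-Q_tV_{t+1}^\pm\|_\infty\le C_t^\pm$ hold, the latter for both signs.

**Theorem 4.1 (Guaranteed bounds).** *Assume (B1) and (B2). With probability at least $1-\sum_{t=1}^{T-1}\beta_t$, we have $V_t^-\le V_t\le V_t^+$ on $\mathcal X$ for all $t\ge1$, and*

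$$V_0^--L(V_1^-)\,\gamma_1\ \le\ V_0(S_0)\ \le\ V_0^++L(V_1^+)\,\gamma_1. \tag{9}$$

*Under stage-wise independence, that is, independence of the $B_t$, the probability is at least $\prod_{t=1}^{T-1}(1-\beta_t)$.*

*Proof.* By Lemma 4.1 and Markov's inequality, both $\sqrt{Z(\varepsilon^\pm)}$ are below the first term of (4), except with probability at most $\beta_t-\delta_t$. With (3) and (6), this gives $\mathbb P[B_t]\ge1-\beta_t$. Hence $\bigcap_tB_t$ has the stated probability in either case.

On this intersection, argue backwards from $V_T^+=V_T$. If $V_{t+1}^+\ge V_{t+1}$, then

$$\hat Q_tV_{t+1}^++C_t^+\ \ge\ Q_tV_{t+1}^+\ \ge\ Q_tV_{t+1},$$

and taking the maximum with $c_t$ gives $V_t^+\ge V_t$. Finally, by (1),

$$V_0(S_0)\le\int V_1^+\,dP_1\le V_0^++L(V_1^+)\gamma_1 .$$

The lower bounds follow by reversing the inequalities. □

**Remark 4.1 (Non-Lipschitz payoffs).** If $V_1^\pm$ is not Lipschitz, its margin in (9) is read as infinite, but the first assertion still gives bounds. For known $P_1$, the integrals $\int V_1^\pm dP_1$ enclose $V_0(S_0)$ at the same confidence level. Also, $V_0^\pm$ enclose $\frac1n\sum_jV_1(X_{1,j})$. So for an i.i.d. design with $\operatorname{Var}V_1(S_1)\le\sigma_0^2$, Chebyshev's inequality permits the margin $\sigma_0/\sqrt{n\beta_0}$ at an extra error probability $\beta_0$.

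**Remark 4.2 (Assumptions on the true problem only).** Interval arithmetic gives a variant of (8) that needs neither (B1) nor (B2). Suppose that the true data $V_{t+1}(\boldsymbol X_t')$ satisfy (A1) and (A2), and let $C_t^\pm=C_t$ be their radius (4). Split the weights into positive and negative parts, $a=a^{\rm pos}-a^{\rm neg}$, and replace $\hat Q_tV_{t+1}^\pm$ in (8) by

$$\langle a^{\rm pos},V_{t+1}^\pm(\boldsymbol X'_t)\rangle_n-\langle a^{\rm neg},V_{t+1}^\mp(\boldsymbol X'_t)\rangle_n .$$

Whenever $V_{t+1}^-\le V_{t+1}\le V_{t+1}^+$, these two functions enclose $\hat Q_tV_{t+1}$. By the proof of Theorem 3.1, with probability at least $1-\beta_t$ we have both $d_W\le\gamma_t$ and $\|\hat Q_tV_{t+1}-Q_tV_{t+1}\|_\infty\le C_t$. Taking this event as $B_t$, the same induction gives Theorem 4.1 for the variant, also on a single set of paths.

## 5. Examples: the printed statements fail

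Both examples use $\mathcal X=[0,1]$ and $k(x,y)=e^{-(x-y)^2}$, which meets all kernel assumptions of GMP.

**Example 5.1 (The final average).** GMP's Theorem 4.1 asserts (9) without the margins. Let $T=2$, let $S_1,S_2$ be independent and uniform, and set $c_1(s)=s$ and $c_2=0$. Then $V_0(S_0)=1/2$. The only regression has zero responses, so (A1) and (A2) hold with $w_0=0$.

For any radius $C_1^-\ge0$ we get $V_1^-(s)=\max\{s,-C_1^-\}=s$. Thus $V_0^-$ is the mean of $n$ independent uniform variables, and it exceeds $V_0(S_0)$ with probability $1/2$. The printed assertion fails for every $n$ and every $\beta_1<1/2$.

**Example 5.2 (The radius).** Take $w_0=1$, $\varepsilon=0$, $\lambda=1/400$ and $n=40000$, so that $c_L=\sqrt{2/e}$. First let $P$ be the point mass at $1/2$ and let all $X_i=0$. Then $d_W=1/2$, $f_0=k_{1/2}$ and $a_i(1)=e^{-1}/(1+\lambda)$. Therefore

$$f_0(1)-\hat f_n(1)=e^{-1/4}-\frac{e^{-5/4}}{1+\lambda}>0.49,$$

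while the last two terms of (7) sum to $\frac12\sqrt{2/e}\cdot1.05+0.025<0.48$.

GMP require an atomless $P$ and distinct design points. So take instead

$$P=(1-\eta)\,\mathcal U[\tfrac12-\eta,\tfrac12+\eta]+\eta\,\mathcal U[0,1].$$

By continuity, for small $\eta>0$ both strict inequalities hold for all designs in $[0,\eta]^n$. An i.i.d. design lies in this set with some probability $p>0$. Choose $\beta<p$. Since $\operatorname{tr}(M_\lambda)\le\lambda^{-2}$, we can then choose $\sigma>0$ so that the first term of (7) is below $0.01$. The printed upper bound on $f_0(1)$ now fails with probability at least $p>\beta$. For a deterministic design in $[0,\eta]^n$ it fails surely.

The discrepancy arises in step (ii) of GMP's proof of their Theorem 3.1. There a bound on each entry of an $n$-vector is used as a bound on its Euclidean norm, which drops a factor $\sqrt n$.

## 6. Conclusion

The corrected bounds of GMP follow from identity (5), Markov's inequality and the monotonicity of conditional expectation. The argument does not use translation invariance, non-negativity, linear independence or universality of the kernel. We have not decided whether the summed variance in (B2)(a) can be replaced by the larger of the two variances, or whether the fully data-dependent radius of Remark 3.2 attains level $\beta$.

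## Appendix A. Proofs of lemmas

### Proof of Lemma 2.1

By (2), $r_x(\boldsymbol X)=k_x(\boldsymbol X)-K_na(x)=\lambda a(x)$. Put $p=k_x-r_x=\frac1n\sum_ia_i(x)k_{X_i}$. The reproducing property gives

$$\langle p,r_x\rangle_k=\langle a(x),r_x(\boldsymbol X)\rangle_n=\lambda|a(x)|_n^2\ge0 .$$

Hence $1=\|p+r_x\|_k^2\ge\|r_x\|_k^2$. Also $1=\|p+r_x\|_k^2\ge4\langle p,r_x\rangle_k=4\lambda|a(x)|_n^2$.

Finally, with $u=[K_n+\lambda I]^{-1}v$, we have $\langle a(x),v\rangle_n=\langle k_x,\frac1n\sum_iu_ik_{X_i}\rangle_k$. The second argument has squared norm $u^\top K_nu/n=Z(v)$, so Cauchy–Schwarz gives the last claim. □

### Proof of Lemma 4.1

A centred vector $\xi$ with independent coordinates satisfies

$$\mathbb E\,Z(\xi)=\frac1n\sum_jM_\lambda(j,j)\operatorname{Var}\xi_j, \tag{10}$$

where all moments are conditional. In case (a), bound the maximum by the sum and apply (10).

In case (b), put $\xi_j(u)=F_j(u)-\mathbf 1\{X'_{t,j}\le u\}$. Given $\boldsymbol X_t$, these variables are independent in $j$ and centred, with variances $F_j(u)(1-F_j(u))$. By (10) and Tonelli's theorem, $W:=\int Z(\xi(u))\,du$ has conditional mean at most $\rho_t\operatorname{tr}(M_\lambda)/n$.

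For every locally absolutely continuous $g$ with $g'\in L^2(\mathcal X)$,

$$g(X'_{t,j})-g(s)=\int g'(u)\big(\mathbf 1\{s\le u\}-\mathbf 1\{X'_{t,j}\le u\}\big)\,du .$$

Integrate over $s$ with respect to $F_j$. Fubini's theorem applies because the integral of the modulus is at most $\|g'\|_{L^2}|X'_{t,j}-s|^{1/2}$, and $\rho_t<\infty$ gives $F_j$ a finite first moment. We obtain

$$g(\boldsymbol X_t')-(Q_tg)(\boldsymbol X_t)=\int g'(u)\,\xi(u)\,du .$$

This holds for all such $g$ at once, and so also for the random functions $g=V_{t+1}^\pm$. Since $\sqrt Z$ is a seminorm, the triangle and Cauchy–Schwarz inequalities give

$$Z(\varepsilon^\pm)\le\|g'\|_{L^2}^2\,W\le\sigma_t^2\,W/\rho_t .$$

Divide by $\sigma_t^2\operatorname{tr}(M_\lambda)/n$ and take expectations. □
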